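# A POROSITY CRITERION IN BEST APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We study the problem $\|x-c\|\to\min$, $c\in C$, where $C$ is a nonempty closed subset of a real Banach space $X$. By theorems of Lau and Konyagin, it is solvable for a generic $x$, whatever $C$ may be, exactly when $X$ is reflexive and has the Kadec–Klee property. We characterize, by a condition on sequences of unit vectors, the spaces in which the exceptional set of points $x$ is always σ-porous in the sense of De Blasi, Myjak, and Papini. The condition holds for every equivalent Kadec–Klee norm on a superreflexive space. In contrast, every reflexive space without the Banach–Saks property has an equivalent locally uniformly rotund norm and a closed bounded subset for which the exceptional set is not even σ-upper porous.

## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space and let $C\subset X$ be nonempty and closed. For $x\in X$ consider the problem

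$$\|x-c\|\longrightarrow\min,\quad c\in C. \tag{1.1}$$

Its solutions are the *nearest points* to $x$ in $C$. We call (1.1) *well-posed* if every minimizing sequence converges, and *generalized well-posed* if every minimizing sequence has a convergent subsequence.

Semple [19] and Israel and Reich [10] studied the convergence of nearest points along a decreasing sequence of closed convex sets. Howlett and Zaslavski [9] replaced the distance by a variable coercive convex function. They showed that, in every reflexive space, the functions for which convergence fails form a σ-porous set. Thus, when the objective function may be perturbed, reflexivity is enough to pass from Baire category to porosity. We ask what is needed when the norm is fixed, the set is merely closed, and only the point $x$ may move.

For Baire category the answer is classical. Recall that $X$ has the *Kadec–Klee property* if weak and norm convergence of sequences coincide on its unit sphere. Extending work of Stechkin [20], Lau [12] proved that in a reflexive Kadec–Klee space, (1.1) is solvable for all $x$ in a dense $G_\delta$ set. Konyagin [11] proved that in every other Banach space there is a closed set $C$ for which (1.1) is unsolvable on a nonempty open set. Proofs of both theorems are in [4].

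Less is known about porosity. De Blasi, Myjak, and Papini [6] showed that if the norm is uniformly convex, then (1.1) is well-posed outside a σ-porous set. Revalski and Zhivkov treated generalized well-posedness for compactly uniformly rotund norms [17]. They also showed that, for locally uniformly rotund norms, the points where (1.1) is solvable but not well-posed form a very small set [16]. See [5, 24] for surveys. As far as we know, it has remained undecided whether the exceptional set in Lau's theorem is always σ-porous. In this paper we show that it need not be, and we determine the spaces in which it is.

We use two notions of porosity. Let $B(y,r)$ be the closed ball with center $y$ and radius $r>0$. As in [6, 9], a set $E\subset X$ is *porous* if there are $\alpha\in(0,1]$ and $r_0>0$ such that every ball $B(y,r)$ with $r\le r_0$ contains a ball of radius $\alpha r$ disjoint from $E$. It is *upper porous* if

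$$\limsup_{z\to y}\frac{\operatorname{dist}(z,E)}{\|z-y\|}>0\quad\text{for each } y\in E. \tag{1.2}$$

Countable unions of such sets are called *σ-porous* and *σ-upper porous*, respectively. Porous sets are upper porous, and upper porous sets are nowhere dense. Our characterization and positive results use the stronger notion, while Theorem 2.4 excludes even the weaker one.

## 2. The main results

For a Banach space $Y$, denote by $\mathcal N(Y)$ the set of all sequences of unit vectors of $Y$ which have no convergent subsequence. For a finite sequence $\sigma$ of natural numbers, $|\sigma|$ is its length and $\sigma|i$ is its initial segment of length $i$.

Let $\mathcal S\subset\mathcal N(Y)$. An *$\mathcal S$-tree of height $k$* is a system of vectors $u_\sigma$, $1\le|\sigma|\le k$, such that $(u_{\sigma,n})_{n=1}^\infty$ is a subsequence of a member of $\mathcal S$ whenever $0\le|\sigma|<k$. We call $\mathcal S$ *small* if there are $k\in\mathbb N$ and $\eta\in(0,1]$ such that every $\mathcal S$-tree of height $k$ has a branch $\sigma\in\mathbb N^k$ with

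$$\|u_{\sigma|1}+\dots+u_{\sigma|k}\|\le k-\eta. \tag{2.1}$$

Similar trees are used to compute the Szlenk index [1]. We consider the following property of $Y$.

(Q) There are small families $\mathcal S_1,\mathcal S_2,\ldots$ such that each member of $\mathcal N(Y)$ has a subsequence which belongs to one of them.

**THEOREM 2.1.** *For a Banach space $X$ the following properties are equivalent.*

(P₁) *For each nonempty closed $C\subset X$, the set of points without a nearest point in $C$ is σ-porous.*

(P₂) *For each nonempty closed $C\subset X$, problem (1.1) is generalized well-posed for all $x$ outside a σ-porous set.*

(P₃) *Each separable closed subspace of $X$ has property* (Q).

The next result adds uniqueness and covers decreasing sequences of sets which need not be convex. A norm is *locally uniformly rotund* (LUR) if, for unit vectors, $\|u+u_n\|\to2$ implies $u_n\to u$.

**THEOREM 2.2.** *Assume that $X$ has property* (P₃).

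(i) *If $X$ is strictly convex and $C\subset X$ is nonempty and closed, then (1.1) is well-posed for all $x$ outside a σ-porous set.*

(ii) *Let $X$ be LUR and let $C_1\supset C_2\supset\cdots$ be closed sets with intersection $C\neq\varnothing$. Then the following holds for all $x$ outside a σ-porous set. If $\operatorname{dist}(x,C_i)\to\operatorname{dist}(x,C)$, then $x$ has a unique nearest point in $C$, and each sequence $c_i\in C_i$ with $\|x-c_i\|-\operatorname{dist}(x,C_i)\to0$ converges to it.*

We now give two classes of spaces with these properties. A norm $|\cdot|$ on a reflexive space is *asymptotically uniformly smooth* if for each $\epsilon>0$ there is $t>0$ such that

$$\limsup_{n\to\infty}|x+tz_n|\le1+\epsilon t \tag{2.2}$$

whenever $|x|=1$, $|z_n|\le1$, and $z_n\to0$ weakly. Uniformly smooth norms satisfy this, so every superreflexive space has such an equivalent norm [7]. A norm is *fully 2-convex* if each sequence of unit vectors with $\|u_m+u_n\|\to2$ as $m,n\to\infty$ converges.

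**THEOREM 2.3.** *Properties* (P₁)–(P₃) *hold in each of the following cases.*

(i) *$X$ is reflexive, its norm has the Kadec–Klee property, and some equivalent norm is asymptotically uniformly smooth.*

(ii) *The norm of $X$ is fully 2-convex.*

Case (i) asks for no uniformity of the given norm. In particular, on superreflexive spaces Lau's theorem always has a σ-porous exceptional set. Our last result shows that this fails in general. Recall that $X$ has the *Banach–Saks property* if each bounded sequence has a subsequence whose arithmetic means converge.

**THEOREM 2.4.** *Let $X$ be reflexive.*

(i) *Suppose that unit vectors $u_n\in X$ converge weakly to a point $w$ with $\|w\|<1$, and that*

$$\lim_{m\to\infty}\ \inf_{m\le n_1<\dots<n_k}\|u_{n_1}+\dots+u_{n_k}\|=k\quad\text{for each }k\in\mathbb N. \tag{2.3}$$

*Then there is a nonempty closed bounded set $C\subset X$ such that the set of points without a nearest point in $C$ is not σ-upper porous.*

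(ii) *If $X$ lacks the Banach–Saks property, then it has an equivalent LUR norm for which the hypothesis, and hence the conclusion, of* (i) *holds.*

*Remark 2.5.* Every separable reflexive space has an equivalent fully 2-convex norm [15]. Together with Konyagin's theorem, this shows that a separable Banach space is reflexive if and only if some equivalent norm has property (P₁). Baernstein's space [2] is separable, reflexive, and lacks the Banach–Saks property. It therefore has one equivalent norm with property (P₁) and an equivalent LUR norm without it. We do not know whether (P₃) is also necessary for the version of (P₁) with σ-upper porous sets.

## 3. Auxiliary results

When $C$ is fixed, we write $d(x)=\operatorname{dist}(x,C)$. For $c\ne x$ put $u(x,c)=(c-x)/\|c-x\|$.

We say that $E$ is *α-dense in* $B(y,r)$ if $\operatorname{dist}(z,E)\le\alpha r$ for all $z\in B(y,r)$. Directly from the definition, $E$ fails to be porous if and only if, for each $\alpha>0$, it is α-dense in balls of arbitrarily small radius. In particular, the closure of a porous set is porous.

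Call a nonempty closed set $H$ *thick* if, for each $\alpha>0$, every open set meeting $H$ contains a ball in which $H$ is α-dense. The first lemma is a form of a known criterion (see [18]).

**LEMMA 3.1.** *A closed set $A$ fails to be σ-porous if and only if it contains a thick set.*

*Proof of Lemma 3.1.* A nonempty relatively open subset of a thick set is not porous. By Baire's theorem, a thick set is therefore not σ-porous.

Conversely, let $G$ be the union of all open sets $U$ for which $A\cap U$ is σ-porous. By Stone's theorem, this cover of $G$ has a refinement which is a countable union of uniformly discrete families. The union of a uniformly discrete family of sets which are porous with common constants is porous. Hence $A\cap G$ is σ-porous.

If $A$ is not σ-porous, then $H=A\setminus G$ is nonempty and closed, and $H\cap U$ is not porous for any open $U$ meeting $H$. Applying this to small balls about points of $H$, we see that $H$ is thick. □

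**LEMMA 3.2.** *Suppose that for each $x\in E$ there are a unit vector $u$ and $k\in\mathbb N$ such that $B(x+ru,r/k)\cap E=\varnothing$ for all $r\in(0,1/k)$. Then $E$ is σ-porous.*

*Proof of Lemma 3.2.* Let $E_k$ be the set of points of $E$ for which a given $k$ works. Suppose that $E_k$ is $1/(4k)$-dense in a ball $B(y,2r)$ with $r<1/k$. Choose $x\in E_k\cap B(y,r)$ and its vector $u$. Then $\operatorname{dist}(x+ru,E_k)\le r/(2k)$, a contradiction. So each $E_k$ is porous. □

The next lemma is a quantitative form of Stechkin's device [20] of moving toward an almost nearest point; compare [6].

**LEMMA 3.3.** *Let $0<\alpha\le1$ and $0<r\le d(x)/4$. Let $a\in C$ satisfy $\|a-x\|\le d(x)+\alpha r$, put $u=u(x,a)$, and let $z\in B(x+ru,\alpha r)$. If $c\in X$ satisfies*

$$\|c-x\|\ge d(x)-\alpha r,\qquad\|c-z\|\le d(z)+\alpha r, \tag{3.1}$$

*then $\|u+u(z,c)\|\ge2-5\alpha$.*

*Proof of Lemma 3.3.* Put $t=\|c-z\|$. We have $d(z)\le\|a-z\|\le d(x)-r+2\alpha r$. Hence $r\le d(x)-3r\le t\le d(x)-r+3\alpha r$. With $u'=u(z,c)$ we obtain

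$$t+r-5\alpha r\le\|c-x\|-\alpha r\le\|ru+tu'\|\le r\|u+u'\|+t-r. \tag{3.2}$$

The assertion follows. □

## 4. Proof of Theorem 2.1

We first treat separable spaces, beginning with the sufficiency of (Q).

**LEMMA 4.1.** *A Banach space $Y$ with property* (Q) *has property* (P₂).

*Proof of Lemma 4.1.* Fix $C\subset Y$. For a small family $\mathcal S$ and $\epsilon>0$, let $E$ be the set of points $x$ with $d(x)\ge\epsilon$ which have a minimizing sequence $(c_n)$ with $(u(x,c_n))_n\in\mathcal S$. By (Q), countably many such sets cover the points where (1.1) is not generalized well-posed. It suffices to show that $E$ is porous.

Let $k$ and $\eta$ be as in (2.1), and suppose that $E$ is not porous. Then there is a ball $B(y,r)$ with $r<\epsilon$ all of whose points are at distance less than $\gamma$ from $E$, where

$$\rho=\frac r{2k+1},\qquad\gamma=\frac{\eta\rho}{4k}. \tag{4.1}$$

We construct points $x_\sigma\in E$ with $\|x_\sigma-y\|\le(2|\sigma|+1)\rho$ for $|\sigma|\le k$. Take $x_\varnothing\in E\cap B(y,\gamma)$. Given $x_\sigma$ with $|\sigma|<k$, take a tail $(c_n)$ of its minimizing sequence on which $\|c_n-x_\sigma\|\le d(x_\sigma)+\gamma$. Put $u_{\sigma,n}=u(x_\sigma,c_n)$ and choose $x_{\sigma,n}\in E\cap B(x_\sigma+\rho u_{\sigma,n},\gamma)$. Then $d(x_{\sigma,n})\le d(x_\sigma)-\rho+2\gamma$.

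The vectors $u_\sigma$ form an $\mathcal S$-tree, and for each $\sigma\in\mathbb N^k$,

$$k(\rho-2\gamma)\le d(x_\varnothing)-d(x_\sigma)\le\|x_\sigma-x_\varnothing\|\le\rho\Big\|\sum_{i=1}^ku_{\sigma|i}\Big\|+k\gamma. \tag{4.2}$$

Thus every branch sum has norm at least $k-3\eta/4$, contrary to (2.1). □

For the converse, call a family $\mathcal S\subset\mathcal N(Y)$ *negligible* if there are countably many small families such that each member of $\mathcal S$ has a subsequence in one of them. A countable union of negligible families is negligible. So is the family of all members of $\mathcal N(Y)$ having a subsequence in a given negligible family. Call $\mathcal S$ *large* if it is closed under taking subsequences and is not negligible.

Let $Y$ be separable and reflexive, let $\mathcal S$ be large, and let $\delta\in(0,1)$. We use a variant of Szlenk's derivation [21]. Let $\Gamma_0$ be a countable norm dense subset of the unit ball of $Y^*$. Given $\Gamma_{j-1}$ and $h\in\Gamma_0$, denote by $\mathcal S(h,j)$ the family of all $(u_n)\in\mathcal S$ for which there are $h_n\in\Gamma_{j-1}$ and $h'\in Y^*$ with

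$$h_n(u_n)>1-\delta\ \text{ for all }n,\qquad h_n\to h'\ \text{weakly},\qquad\|h'-h\|<\delta. \tag{4.3}$$

This family is closed under taking subsequences. Put $\Gamma_j=\{h\in\Gamma_0:\mathcal S(h,j)\text{ is large}\}$.

**LEMMA 4.2.** *The set $\Gamma_N$ is nonempty for each $N\in\mathbb N$.*

*Proof of Lemma 4.2.* There are only countably many families $\mathcal S(h,j)$. Remove from $\mathcal S$ each member which has a subsequence in a negligible one. The remaining family $\mathcal S'$ is large, hence not small. So there is an $\mathcal S'$-tree of height $N$ all of whose branch sums have norm greater than $N-\delta/2$.

For $|\sigma|=N$, let $g_\sigma$ be a unit functional norming the corresponding sum. Passing to subsequences at the levels $N,N-1,\dots,1$ in turn, we may assume that the weak limit $g_\sigma=\lim_ng_{\sigma,n}$ exists whenever $|\sigma|<N$. Then $g_\sigma(u_{\sigma|i})\ge1-\delta/2$ for $1\le i\le|\sigma|$. Choose $h_\sigma\in\Gamma_0$ with $\|h_\sigma-g_\sigma\|<\delta/2$.

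We claim that $h_\sigma\in\Gamma_{N-|\sigma|}$. This is clear if $|\sigma|=N$. Suppose that $h_{\sigma,n}\in\Gamma_{j-1}$ for all $n$. A subsequence of $(h_{\sigma,n})_n$ converges weakly, and its limit is within $\delta/2$ of $g_\sigma$. The corresponding subsequence of $(u_{\sigma,n})_n$ belongs to both $\mathcal S(h_\sigma,j)$ and $\mathcal S'$. Hence $\mathcal S(h_\sigma,j)$ is not negligible, and $h_\sigma\in\Gamma_j$. The claim follows, and $h_\varnothing\in\Gamma_N$. □

**LEMMA 4.3.** *Let $Y$ be a separable reflexive Kadec–Klee space without property* (Q). *Then there are a nonempty closed set $C\subset Y$ and a thick set $H\subset Y$ such that no point of $H$ has a nearest point in $C$.*

*Proof of Lemma 4.3.* Each member of $\mathcal N(Y)$ has a subsequence converging weakly to a point of norm less than 1. Since $\mathcal N(Y)$ is not negligible, there is $\epsilon\in(0,1)$ such that the family $\mathcal S_\varnothing$ of its members which converge weakly to a point of norm less than $1-\epsilon$ is large. For $k\ge0$ define

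$$r_0=\frac1{20},\qquad t_k=\frac{r_k}{k+1},\qquad\mu_k=\frac{\epsilon t_k}6,\qquad r_{k+1}=\delta_k=\frac{\mu_k}{20}, \tag{4.4}$$

and fix integers $N_k\ge2+2r_k/\mu_k$.

*Step 1. The objects to be constructed.* To each finite sequence $\sigma$ we will assign a point $x_\sigma$, a number $v_\sigma$, and a large family $\mathcal S_\sigma$, starting with $x_\varnothing=0$ and $v_\varnothing=0$. To each $\sigma\neq\varnothing$ we will also assign a point $c_\sigma$. We enumerate the finite sequences so that each $\sigma$ precedes its children $(\sigma,i)$, and we treat them one at a time.

Let $|\sigma|=k$. As soon as $x_\sigma$, $v_\sigma$, and $\mathcal S_\sigma$ are known, apply the derivation to $\mathcal S_\sigma$ and $\delta_k$. This gives sets $\Gamma^\sigma_j$ and families $\mathcal S_\sigma(h,j)$. Fix a dense sequence $(y_{\sigma,i})_i$ in $B(x_\sigma,r_k)$.

We also start a list $\Lambda_\sigma$ of affine functions, which will be finite at each stage. Each function in the list is given a rank $j\ge0$ such that its linear part lies in $\Gamma_j^\sigma$. In particular, it is 1-Lipschitz. Initially the list contains one function, of rank $N_k$ and with value $v_\sigma$ at $x_\sigma$. Such a function exists by Lemma 4.2.

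The following conditions will be maintained. In them, $\tau$ and $\tau'$ range over the children of $\sigma$ treated so far.

(a) $\|x_\tau-x_\sigma\|\le2r_k$, and $\lambda(x_\tau)\le v_\tau$ for each $\lambda\in\Lambda_\sigma$.

(b) $\lambda(x_\sigma)\le v_\sigma-(N_k-j)\mu_k$ for each $\lambda\in\Lambda_\sigma$ of rank $j$.

(c) There is $\lambda_\tau\in\Lambda_\sigma$, with linear part $h_\tau$ and rank $j_\tau\ge1$, such that $\mathcal S_\tau=\mathcal S_\sigma(h_\tau,j_\tau)$, $\lambda_\tau(x_\tau)=v_\tau$, and

$$\begin{aligned}\lambda_\tau(x_\sigma)&\le v_\sigma-(N_k-j_\tau+1)\mu_k-\delta_k,\\ \lambda_\tau(x_{\tau'})&\le v_{\tau'}-2\mu_k\qquad(\tau'\ne\tau).\end{aligned} \tag{4.5}$$

We call $x_\sigma$ and these points $x_\tau$ the *test points* of $\sigma$. They lie in $B(x_\sigma,2r_k)$, which has diameter less than 1. Using $\lambda_\tau$ and the initial function of the list, we get $|v_\tau-v_\sigma|\le2r_k$. Consequently,

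$$\|x_\nu-x_\sigma\|\le3r_k,\qquad|v_\nu-v_\sigma|\le3r_k\qquad\text{whenever }\nu\text{ extends }\sigma. \tag{4.6}$$

*Step 2. The choice of $x_\nu$, $v_\nu$, and $\mathcal S_\nu$.* Let $\nu=(\sigma,i)$ be the next sequence, with $|\sigma|=k$, and put $y=y_{\sigma,i}$. Choose $\lambda\in\Lambda_\sigma$ with the largest value at $y$. Let $h$ be its linear part and $j$ its rank. Comparison with the initial function and (b) give

$$v_\sigma-r_k\le\lambda(y)\le v_\sigma-(N_k-j)\mu_k+r_k. \tag{4.7}$$

Hence $j\ge2$. Take $(u_n)\in\mathcal S_\sigma(h,j)$ and functionals $h_n$ as in (4.3). Fix $n$ so large that $|(h_n-h)(x-y)|\le\delta_k$ at each test point $x$ of $\sigma$, and $g(u_n)\le1-\epsilon$ for the linear part $g$ of each function in $\Lambda_\sigma$. Define

$$x_\nu=y+t_ku_n,\qquad\lambda_\nu(x)=\lambda(y)-3\mu_k+h_n(x-y),\qquad v_\nu=\lambda_\nu(x_\nu). \tag{4.8}$$

Add $\lambda_\nu$ to $\Lambda_\sigma$ with rank $j-1$. Put $\mathcal S_\nu=\mathcal S_\sigma(h_n,j-1)$, which is large because $h_n\in\Gamma^\sigma_{j-1}$.

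We have $v_\nu\ge\lambda(y)+t_k-4\mu_k$. So each function $\lambda'$ previously in the list satisfies

$$\lambda'(x_\nu)\le\lambda(y)+(1-\epsilon)t_k\le v_\nu-2\mu_k. \tag{4.9}$$

At the previous test points, $\lambda_\nu\le\lambda-3\mu_k+\delta_k$. These two estimates preserve (a), (b), and (c).

*Step 3. The choice of $c_\nu$.* Now take any sequence $(u_n)\in\mathcal S_\nu$. Let $\tau$ be a nonempty initial segment of $\nu$, possibly $\nu$ itself. Let $\sigma$ now denote the parent of $\tau$, and let $k=|\sigma|$. Since $\mathcal S_\nu\subset\mathcal S_\tau=\mathcal S_\sigma(h_\tau,j_\tau)$, there are functionals $h_n^\tau\in\Gamma^\sigma_{j_\tau-1}$ as in (4.3). For large $n$ the function

$$\lambda_{\nu,\tau}(x)=v_\tau+h_n^\tau(x-x_\tau) \tag{4.10}$$

differs from $\lambda_\tau$ by at most $\delta_k$ at the test points of $\sigma$. Fix one $n$ which works for all these $\tau$. Add each $\lambda_{\nu,\tau}$ to the corresponding list, with rank $j_\tau-1$. By (4.5), this preserves (a), (b), and (c). Moreover,

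$$\lambda_{\nu,\tau}(x_{\tau'})\le v_{\tau'}-\mu_k\quad\text{for every child }\tau'\ne\tau\text{ of }\sigma. \tag{4.11}$$

This follows from (4.5) for children already treated, and from (4.9) for those treated later. Put

$$c_\nu=x_\nu+s_\nu u_n,\qquad s_\nu=1-v_\nu+7r_{|\nu|}. \tag{4.12}$$

By (4.6), $1/2\le s_\nu\le2$. If $w$ is the weak limit of $(u_n)$, then for each $p\in Y$,

$$\liminf_{n\to\infty}\|u_n-p\|\ge\max\{1-\|p\|,\ \|p\|-\|w\|\}>\epsilon/2. \tag{4.13}$$

We can therefore also require of $n$ that $c_\nu$ be at distance at least $\epsilon/4$ from the finitely many points $c_{\nu'}$ already chosen. This completes the construction. The set $C=\{c_\nu:\nu\ne\varnothing\}$ is uniformly discrete, hence closed.

*Step 4. The set $H$.* For $b\in\mathbb N^{\mathbb N}$ let $x_b=\lim_kx_{b|k}$ and $v_b=\lim_kv_{b|k}$. Then (4.6) holds with $b$ in place of $\nu$. Put $H=\{x_b:b\in\mathbb N^{\mathbb N}\}$.

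If $\tau\ne\tau'$ are children of a sequence of length $k$, then (c), applied to the 2-Lipschitz function $\lambda_\tau-\lambda_{\tau'}$, gives $\|x_\tau-x_{\tau'}\|\ge2\mu_k$. So $\|x_b-x_{b'}\|\ge\mu_k$ if $b$ and $b'$ first differ at place $k+1$. Along a Cauchy sequence in $H$ each coordinate of $b$ therefore stabilizes, and $H$ is closed.

Since $t_k+3r_{k+1}\le2t_k$, the set $H$ is $2/(k+1)$-dense in $B(x_{b|k},r_k)$. This ball is contained in $B(x_b,4r_k)$. Hence $H$ is thick.

Fix $b$. If $\nu$ is an initial segment of $b$, then (4.6) and (4.12) give

$$1-v_b+r_{|\nu|}\le\|c_\nu-x_b\|\le1-v_b+13r_{|\nu|}. \tag{4.14}$$

Otherwise, let $k$ be the length of the longest common initial segment of $\nu$ and $b$. Put $\tau=\nu|(k+1)$, $\tau'=b|(k+1)$, $\lambda=\lambda_{\nu,\tau}$, and $r=r_{k+1}=\delta_k$. By (4.3), (4.6), and (4.11),

$$\begin{aligned}\lambda(c_\nu)&\ge v_\tau-3r+(1-r)s_\nu\ge1-8r,\\ \lambda(x_b)&\le v_{\tau'}-\mu_k+3r\le v_b-14r.\end{aligned} \tag{4.15}$$

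Hence $\|c_\nu-x_b\|\ge1-v_b+6r$. Together with (4.14), this shows that $d(x_b)=1-v_b$ and that the distance is not attained. □

*Proof of Theorem 2.1.* Clearly (P₂) implies (P₁).

Assume (P₁). By Konyagin's theorem, $X$ is reflexive and has the Kadec–Klee property. Suppose that some separable closed subspace lacks (Q). By [13], it is contained in a separable subspace $Y$ which is the range of a norm one projection $\pi$ on $X$. Property (Q) passes to subspaces, so $Y$ lacks it too.

Take $C,H\subset Y$ from Lemma 4.3. For each nonempty $A\subset Y$ and each $x\in X$,

$$\operatorname{dist}(x,\pi^{-1}A)=\operatorname{dist}(\pi x,A). \tag{4.16}$$

Hence $\pi^{-1}H$ is thick in $X$. Also, if $c$ is nearest to $x$ in $\pi^{-1}C$, then $\pi c$ is nearest to $\pi x$ in $C$. So no point of $\pi^{-1}H$ has a nearest point in $\pi^{-1}C$. By Lemma 3.1, this contradicts (P₁). Thus (P₃) holds.

Now assume (P₃) and fix $C$. Let $K_\epsilon$ be the set of $x$ such that $C\cap B(x,d(x)+\delta)$ contains an infinite $\epsilon$-separated set for every $\delta>0$. It is closed, and (1.1) fails to be generalized well-posed exactly on $\bigcup_kK_{1/k}$. Suppose that some $K_\epsilon$ is not σ-porous. Then it contains a thick set $H$.

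Start with one point of $H$, and repeat the following operations countably many times.

- For each point $x\in H$ selected so far and each $k\in\mathbb N$, select the points of an $\epsilon$-separated sequence in $C\cap B(x,d(x)+1/k)$.
- For the same $x$ and $k$, fix a ball $B(y,r)\subset B(x,1/k)$ in which $H$ is $1/k$-dense, and select $y$.
- For each ball fixed so far and each rational linear combination $z$ of selected points which lies in it, select a point of $H\cap B(z,2r/k)$.

Let $Y$ be the closed span of the selected points, and let $D$ be the closure of the set of those lying in $H$. Then $Y$ is separable and $D$ is thick in $Y$. On $D$ we have $\operatorname{dist}(\cdot,C\cap Y)=d$, and $D$ lies in the set $K_\epsilon$ formed in $Y$ for $C\cap Y$. This contradicts Lemmas 3.1 and 4.1. Hence (P₂) holds. □

## 5. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* In case (i) put $C_i=C$ for all $i$. For $\epsilon>0$, let $J_\epsilon$ be the set of $x$ such that $\operatorname{dist}(x,C_i)\to d(x)$ and

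$$\operatorname{diam}\big(C_i\cap B(x,d(x)+\delta)\big)\ge\epsilon\quad\text{for all }i\in\mathbb N,\ \delta>0. \tag{5.1}$$

If the distances converge and $x\notin\bigcup_kJ_{1/k}$, then the nonempty closed sets in (5.1) shrink to a single point, and the required conclusion holds at $x$. By (P₂), it suffices to show that the points of $J_\epsilon$ at which (1.1) is generalized well-posed form a σ-porous set.

Let $x$ be such a point. Then $d(x)\ge\epsilon/2$, and $x$ has a nearest point $a\in C$. We verify the condition of Lemma 3.2 with $u=u(x,a)$.

If it fails, there are $r_n\in(0,1/n)$ and $z_n\in J_\epsilon\cap B(x+r_nu,r_n/n)$. Choose $i_n$ with $\operatorname{dist}(x,C_{i_n})\ge d(x)-r_n/n$. By (5.1) there is $c_n\in C_{i_n}$ with

$$\|c_n-z_n\|\le d(z_n)+r_n/n,\qquad\|c_n-a\|\ge\epsilon/3. \tag{5.2}$$

Then $\|c_n-z_n\|\to d(x)$, and Lemma 3.3 gives $\|u+u(z_n,c_n)\|\to2$.

In case (ii) it follows that $u(z_n,c_n)\to u$, so $c_n\to a$. In case (i), $(c_n)$ is a minimizing sequence for $x$. A subsequence therefore converges to a nearest point $c$ with $\|u+u(x,c)\|=2$, and strict convexity gives $c=a$. Both conclusions contradict (5.2). □

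*Proof of Theorem 2.3.* (i) Let $|\cdot|$ be asymptotically uniformly smooth, with $\|\cdot\|\le|\cdot|\le b\|\cdot\|$. Fix $\epsilon\in(0,1)$. By convexity, (2.2) remains true when $t$ is decreased. Hence there is $M$ such that

$$\limsup_{n\to\infty}|v+z_n|<\max\{|v|,M\}+\epsilon/2 \tag{5.3}$$

for each $v\in X$ and each weakly null sequence with $|z_n|\le2b$. Indeed, (2.2) gives this for large $|v|$, and the triangle inequality gives it for the remaining $v$.

Let $\mathcal S_\epsilon$ consist of the members of $\mathcal N(X)$ which converge weakly to a point of norm at most $1-\epsilon$. In an $\mathcal S_\epsilon$-tree of height $k$, write $u_{\sigma,n}=w_\sigma+z_{\sigma,n}$, where $w_\sigma$ is the weak limit. By (5.3) we can choose a branch $\sigma$ step by step so that $|z_{\sigma|1}+\dots+z_{\sigma|i}|\le M+i\epsilon/2$ for all $i\le k$. Its branch sum has norm at most

$$k(1-\epsilon)+M+k\epsilon/2, \tag{5.4}$$

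which is at most $k-1$ when $k\ge2(M+1)/\epsilon$. So $\mathcal S_\epsilon$ is small.

By reflexivity and the Kadec–Klee property, each member of $\mathcal N(X)$ has a subsequence in some $\mathcal S_{1/j}$. Thus $X$ and its closed subspaces have property (Q).

(ii) Fix $C$ and define $J_\epsilon$ by (5.1) with $C_i=C$. This set is closed, $d\ge\epsilon/2$ on it, and (1.1) is well-posed outside $\bigcup_kJ_{1/k}$. Suppose that $J_\epsilon$ contains a thick set $H$. We construct decreasing open sets $U_k$ meeting $H$, starting with $U_1=X$.

Given $U_k$, choose a ball $B(y,3r_k)\subset U_k$ all of whose points are within $r_k/(2k)$ of $H$. We take $r_k\le\epsilon/8$, and $r_k\le r_{k-1}$ if $k>1$. Choose $x_k\in H\cap B(y,r_k)$ and $a_k\in C$ with $\|a_k-x_k\|\le d(x_k)+r_k/k$. By (5.1) we may require $\|a_k-a_{k-1}\|\ge\epsilon/3$ if $k>1$. Put $u_k=u(x_k,a_k)$, and let $U_{k+1}$ be the open ball with center $x_k+r_ku_k$ and radius $r_k/k$. It lies in $U_k$ and meets $H$.

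For $n>k$, Lemma 3.3 with $z=x_n$ and $c=a_n$ gives $\|u_k+u_n\|\ge2-5/k$. So $(u_k)$ converges. The sequences $(x_k)$ and $(\|a_k-x_k\|)$ converge as well. Hence $(a_k)$ converges, a contradiction. By Lemma 3.1 each $J_\epsilon$ is σ-porous, and (P₂) holds. □

## 6. Proof of Theorem 2.4

For part (i) we construct a 1-Lipschitz function which, at every point of a set that is not σ-upper porous, increases along the directions $u_n$ with slope tending to 1. Put $\kappa=(1-\|w\|)/4$ and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The phrase "for most $n$" means "for all $n$ in some member of $\mathcal U$".

We first choose some subsets of the real line. Put $\theta_0=1$ and $V_1=\{0\}$. Let $k\ge1$, and suppose that $\theta_{k-1}>0$ and a finite set $V_k$ are known. Let $F_k^k$ be a finite $(\kappa\theta_{k-1}/8)$-net in $[-4,4]$. For $i=k-1,\dots,0$ choose $\eta_i>0$ and a finite $\eta_i/(2k)$-net $G_i$ in $[-4,4]$, and put

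$$F_k^i=\big(F_k^{i+1}+[-\eta_i,\eta_i]\big)\cup G_i. \tag{6.1}$$

Then choose $\theta_k>0$ with $\theta_k\le\theta_{k-1}/2$ and $\theta_k\le\eta_i/(2k)$ for all $i<k$. Put

$$O_k=V_k+F_k^0+[-2\theta_k,2\theta_k]. \tag{6.2}$$

All these sets are finite unions of compact intervals and points. Taking $\eta_{k-1},\dots,\eta_0,\theta_k$ successively small enough, we ensure that $O_k$ has Lebesgue measure at most $2^{-k}$.

Let $\psi_k(t)$ be the measure of $O_k\cap(-\infty,t]$. The function $t-\psi_k(t)$ is constant on each component of $O_k$. Let $V_{k+1}$ be the finite set of its values on $O_k$. This completes the recursion.

If $i<k$, $t\in[-4,4]\setminus F_k^i$, and $\operatorname{dist}(t',F_k^{i+1})\le\theta_k$, then $|t-t'|\ge\eta_i/2$. Hence in this situation

$$\max\{\operatorname{dist}(t,F_k^i),\ \theta_k\}\le|t-t'|/k. \tag{6.3}$$

**LEMMA 6.1.** *Under the hypothesis of Theorem 2.4(i), there are 1-Lipschitz functions $Q_k:X\to\mathbb R$ with $|Q_k|\le2$ on $B(0,1)$, and unit vectors $g_k$, which have the following properties.*

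(a) *For each $k$ and $y\in B(0,1)$, for most $n$,*

$$Q_k(y+su_n)\ge Q_k(y)+s-\theta_k\quad\text{for all }s\in[0,8]. \tag{6.4}$$

(b) *The function $T_k=Q_{k+1}-Q_k$ satisfies $T_k(x+tg_k)\ge T_k(x)+\kappa t$ for all $x\in X$ and $t\ge0$.*

*Proof of Lemma 6.1.* Let $\delta_k=\min\{\kappa/2,\theta_k/11\}$ and fix an integer $N_k\ge2+2/\delta_k$. Consider increasing tuples $\sigma$ of natural numbers whose first entry exceeds a bound depending on $k$. By (2.3), this bound can be chosen so that for each such tuple of length $N_k$ there is a unit functional $h_\sigma^k$ with

$$h_\sigma^k(u_n)\ge1-\delta_k\quad\text{for each entry }n\text{ of }\sigma. \tag{6.5}$$

For shorter nonempty tuples, define $h_\sigma^k$ recursively as the weak limit of $h_{\sigma,n}^k$ along $\mathcal U$. These functionals have norm at most 1 and also satisfy (6.5).

Choose successively $p_k=h^k_{(m_k)}$, where for $k>1$ the index $m_k$ is so large that $p_{k-1}(u_{m_k})\le\|w\|+\kappa/2$. Put $g_k=u_{m_{k+1}}$ for $k\ge1$ and $g_0=0$. Then $(p_{k+1}-p_k)(g_k)\ge3\kappa$. Define

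$$\begin{aligned}W_k&=\{h\in X^*:|(h-p_k)(g_j)|<\kappa\text{ for }j=k-1,k\},\\ Q_k(x)&=\sup\{h_\sigma^k(x)-\delta_k|\sigma|:h_\sigma^k\in W_k\}.\end{aligned} \tag{6.6}$$

Then $Q_k$ is 1-Lipschitz, and $-1-\delta_k\le Q_k\le1$ on $B(0,1)$. Along $g_k$, the slope of $Q_{k+1}$ is at least $p_{k+1}(g_k)-\kappa$, and that of $Q_k$ is at most $p_k(g_k)+\kappa$. This proves (b).

Let $\|y\|\le1$ and choose $\sigma$ in (6.6) with $h_\sigma^k(y)-\delta_k|\sigma|>Q_k(y)-\delta_k$. Then $\delta_k|\sigma|<2+2\delta_k$, so $|\sigma|<N_k$. Since $W_k$ is weakly open, for most $n$ we have $h^k_{\sigma,n}\in W_k$ and $h^k_{\sigma,n}(y)>h_\sigma^k(y)-\delta_k$. For these $n$ and all $s\in[0,8]$, (6.5) gives $Q_k(y+su_n)\ge Q_k(y)+s-11\delta_k$. This proves (a). □

Each $T_k$ is 2-Lipschitz and maps $B(0,1)$ into $[-4,4]$. Define

$$H=\{y\in B(0,1):\operatorname{dist}(T_k(y),F_k^0)\le\theta_k\text{ for all }k\ge1\}. \tag{6.7}$$

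The proof of the next lemma follows Foran's method [8, 24].

**LEMMA 6.2.** *The set $H$ is not σ-upper porous.*

*Proof of Lemma 6.2.* Let $\|z\|\le1/2$, $k\ge1$, and $0\le i\le k$. By Lemma 6.1(b), we can move $z$ parallel to $g_k$, by at most $\operatorname{dist}(T_k(z),F_k^i)/\kappa\le\theta_{k-1}/8$, so that the value of $T_k$ lies in $F_k^i$. Then, for $j=k+1,k+2,\dots$, move parallel to $g_j$ by at most $\theta_{j-1}/8$ so that the value of $T_j$ lies in $F_j^j$.

The moves after stage $j$ have total length at most $\theta_j/4$, and all the points stay in $B(0,1)$. We call their limit $z^*$ the *$(k,i)$-correction* of $z$. It satisfies

$$\|z^*-z\|\le\operatorname{dist}(T_k(z),F_k^i)/\kappa+\theta_k/4\le\theta_{k-1}/4 \tag{6.8}$$

and

$$\begin{aligned}|T_j(z^*)-T_j(z)|&\le\theta_j/2\qquad(j<k),\\ \operatorname{dist}(T_k(z^*),F_k^i)&\le\theta_k/2,\\ \operatorname{dist}(T_j(z^*),F_j^j)&\le\theta_j/2\qquad(j>k).\end{aligned} \tag{6.9}$$

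For $0\le i<m$, let $Z(i,m)$ be the set of $z$ such that $\operatorname{dist}(T_k(z),F_k^i)<\theta_k$ for all $k\ge m$, and $\operatorname{dist}(T_k(z),F_k^k)<\theta_k$ for all sufficiently large $k$.

Let $E_0,E_1,\dots$ be upper porous sets. We construct open balls $U_i$ and integers $l_i>i$ such that $Z_i=U_i\cap Z(i,l_i)$ is nonempty. Let $U_0$ be the open ball of radius $1/2$ about 0, and let $l_0=1$. The $(1,0)$-correction of 0 lies in $Z_0$.

Given $U_i$ and $l_i$, choose $x\in Z_i$, taking $x\notin\overline{E_i}$ if this is possible. Choose $l_{i+1}>l_i$ with $x\in Z(i+1,l_{i+1})$. Let $U_{i+1}$ be an open ball about $x$, of radius less than $2^{-i}$ and with closure in $U_i$, such that

$$\operatorname{dist}(T_k(z),F_k^i)<\theta_k\quad\text{for }z\in U_{i+1},\ l_i\le k<l_{i+1}. \tag{6.10}$$

If $x\notin\overline{E_i}$, we also require $U_{i+1}\cap E_i=\varnothing$.

Let $y$ be the common point of the balls $U_i$. Since $F_k^i$ decreases as $i$ increases, (6.10) gives

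$$\operatorname{dist}(T_k(y),F_k^i)<\theta_k\quad\text{for all }i\ge0,\ k\ge l_i. \tag{6.11}$$

In particular, $y\in H$. Suppose that $y\in E_i$ for some $i$. By construction, we then have $Z_i\subset\overline{E_i}$. We will show that $\operatorname{dist}(z,Z_i)=o(\|z-y\|)$ as $z\to y$, contrary to (1.2).

Let $z\in U_{i+1}$. Suppose first that $T_k(z)\in F_k^i$ for all $k\ge l_{i+1}$. By (6.8)–(6.10), the $(k,i)$-corrections of $z$ converge to $z$ and lie in $Z_i$ for large $k$. So $\operatorname{dist}(z,Z_i)=0$.

Otherwise, let $k\ge l_{i+1}$ be the first index with $T_k(z)\notin F_k^i$, and let $z^*$ be the $(k,i)$-correction of $z$. By (6.11), we may apply (6.3) with $t=T_k(z)$ and $t'=T_k(y)$. With (6.8), this gives

$$k\theta_k\le2\|z-y\|,\qquad\|z^*-z\|\le\frac{4\|z-y\|}{\kappa k}. \tag{6.12}$$

The first inequality forces $k\to\infty$ as $z\to y$. The second then gives $\|z^*-z\|=o(\|z-y\|)$. For $z$ near $y$ we therefore have $z^*\in U_{i+1}$, and $z^*\in Z_i$ by (6.9) and (6.10). This is the required contradiction. Hence $y\in H\setminus\bigcup_iE_i$. □

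We next combine the functions $Q_k$. The idea of changing slopes on sets of small measure comes from the classical construction of Lipschitz functions which are not differentiable on a given null set [23].

**LEMMA 6.3.** *There is a 1-Lipschitz function $\Phi:X\to\mathbb R$ with $|\Phi|\le3$ on $B(0,1)$ such that*

$$\lim_{n\to\mathcal U}\Phi(y+su_n)=\Phi(y)+s\quad\text{for all }y\in H,\ s\in[0,8]. \tag{6.13}$$

*Proof of Lemma 6.3.* Put

$$\Phi_1=Q_1,\qquad\Phi_{k+1}=\Phi_k+\psi_k(Q_{k+1}-\Phi_k). \tag{6.14}$$

The map $(a,b)\mapsto a+\psi_k(b-a)$ is nondecreasing in each variable and commutes with adding the same constant to both variables. It is therefore 1-Lipschitz for the maximum norm. By induction, each $\Phi_k$ is 1-Lipschitz. Since $0\le\psi_k\le2^{-k}$, the functions $\Phi_k$ converge uniformly to a 1-Lipschitz function $\Phi$ with $|\Phi|\le3$ on $B(0,1)$.

Let $R_k=Q_k-\Phi_k$. Then $R_1=0$ and

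$$R_{j+1}=(R_j+T_j)-\psi_j(R_j+T_j). \tag{6.15}$$

Fix $y\in H$, $s\in[0,8]$, and $k$. For most $n$, the point $x=y+su_n$ satisfies $s-\theta_j\le Q_j(x)-Q_j(y)\le s$ for all $j\le k$. Hence $|T_j(x)-T_j(y)|\le\theta_j$ for $j<k$.

We claim that $R_j(x)=R_j(y)\in V_j$ for $j\le k$. This holds for $j=1$. If it holds for some $j<k$, then by (6.2) and (6.7) the closed interval of radius $\theta_j$ about $R_j(y)+T_j(y)$ lies in $O_j$. This interval contains $R_j(x)+T_j(x)$. So (6.15) gives the claim for $j+1$.

Consequently $\Phi_k(x)-\Phi_k(y)=Q_k(x)-Q_k(y)\in[s-\theta_k,s]$ for most $n$. Letting $k\to\infty$ proves (6.13). □

*Proof of Theorem 2.4.* (i) Choose unit functionals $u_n^*$ with $u_n^*(u_n)=1$. Passing to a subsequence before carrying out the above construction, we may assume that $u_n^*\to u^*$ weakly. Put $f_n=u_n^*-u^*$. Then $f_n\to0$ weakly and $\lim_nf_n(u_n)=1-u^*(w)\ge4\kappa$. Define

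$$\omega(z)=\inf_n\Big[\frac1n+\max\{0,\kappa-f_n(z)\}\Big]. \tag{6.16}$$

This function is Lipschitz. It is strictly positive, because $f_n(z)\to0$ for each $z$. For $y\in X$ and $s\ge1$ we have $f_n(y+su_n)\ge\kappa$ for large $n$, so $\omega(y+su_n)\to0$. Consider the closed bounded set

$$C=\{z\in B(0,9):\Phi(z)\ge4+\omega(z)\}. \tag{6.17}$$

Let $y\in H$ and put $s_0=4-\Phi(y)\in[1,7]$. If $s_0<s\le8$, then (6.13) shows that $y+su_n\in C$ for most $n$. Hence $C\ne\varnothing$ and $d(y)\le s_0$. On the other hand, each $c\in C$ satisfies $\|c-y\|\ge\Phi(c)-\Phi(y)>s_0$. So no point of $H$ has a nearest point in $C$, and Lemma 6.2 completes the proof of (i).

(ii) Every reflexive space has an equivalent LUR norm [22]. We may thus assume that $\|\cdot\|$ is LUR, and so has the Kadec–Klee property.

Call a finite nonempty set $A\subset\mathbb N$ admissible if $|A|\le\min A$. A reflexive space without the Banach–Saks property contains a normalized weakly null sequence $(e_n)$ such that, for some $\beta>0$,

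$$\Big\|\sum_{n\in A}b_ne_n\Big\|\ge\beta\sum_{n\in A}|b_n| \tag{6.18}$$

for all admissible $A$ and all scalars $b_n$ (see [3]). By Odell's theorem [14], after passing to a subsequence we also have $\|\sum_{n\in A}b_ne_n\|\le3\|\sum_nb_ne_n\|$ for admissible $A$. Hence there is $K\ge1$ such that

$$\sum_{n\in A}|b_n|\le K\Big\|\sum_nb_ne_n\Big\|\quad\text{for all }b\in\ell_1\text{ and all admissible }A. \tag{6.19}$$

Define

$$L(x)=\inf\Big\{K\Big\|x-\sum_na_ne_n\Big\|+\|a\|_1:a\in\ell_1\Big\}. \tag{6.20}$$

This is a norm with $\|\cdot\|\le L\le K\|\cdot\|$ and $L(e_n)\le1$. By (6.19) and the inequality $|1-a_n|+|a_n|\ge1$,

$$L\Big(\sum_{n\in A}e_n\Big)=|A|\quad\text{for each admissible }A. \tag{6.21}$$

We check that $L$ has the Kadec–Klee property. Let $x_k\to x$ weakly and $L(x_k)\to L(x)$. Write $x_k=z_k+\sum_na_n^ke_n$ with $K\|z_k\|+\|a^k\|_1\to L(x)$. Along a subsequence, $a^k\to a$ weak* in $\ell_1=c_0^*$. Since $(e_n)$ is weakly null, $z_k\to z=x-\sum_na_ne_n$ weakly.

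Now $L(x)\le K\|z\|+\|a\|_1$, so lower semicontinuity of the two norms forces $\|z_k\|\to\|z\|$ and $\|a^k\|_1\to\|a\|_1$. It follows that $z_k\to z$ and $a^k\to a$ in norm. The same argument applies to every subsequence, so $x_k\to x$.

Let $E$ be the closed span of $(e_n)$ and let $q:X\to X/E$ be the quotient map. Choose an equivalent LUR norm $\|\cdot\|_0$ on $X/E$, and unit functionals $\varphi_i\in X^*$ which separate the points of $E$. Define an equivalent norm by

$$N(x)^2=L(x)^2+\|qx\|_0^2+\sum_{i=1}^\infty2^{-i}\varphi_i(x)^2. \tag{6.22}$$

Suppose that $N(x_k)=N(x)=1$ and $N(x_k+x)\to2$. Applying convexity to each term of (6.22), we get $L(x_k)\to L(x)$, $qx_k\to qx$, and $\varphi_i(x_k)\to\varphi_i(x)$ for each $i$. Thus $x$ is the only weak cluster point of $(x_k)$, and $x_k\to x$ weakly by reflexivity. The Kadec–Klee property of $L$ gives $x_k\to x$. Hence $N$ is LUR.

Finally, $N\ge L$ and $N(e_n)\to1$. By (6.21), the weakly null unit vectors $u_n=e_n/N(e_n)$ satisfy (2.3) for the norm $N$. This proves (ii). □
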